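\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,algorithmic,framed}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Fmax}{F_{\max}}
\newcommand{\Fmin}{F_{\min}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Approximation Thresholds for Information Fusion\\ with Probability Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fusing $N$ probability interval distributions over $M$ hypotheses requires the optimization of a sum of products. Eastwood and Yanushkevich proved that maximizing this sum is NP-hard when both dimensions are unbounded. This paper shows that two sources already give NP-hardness, and determines how closely the tightest posterior bounds can be approached in polynomial time. Lower posterior probabilities can be bounded conservatively within a factor $\min\{M-1,4\sqrt N\}$, and neither exponent can be reduced unless $\mathrm{P}=\mathrm{NP}$. If no interval is wider than $1/B$ of the free mass of its source, for an integer $B$, the optimal exponent of $N$ is $1/(B+1)$. Upper posterior probabilities are NP-hard to approximate within any exponential factor, even for two sources. For fixed $M$, lower posterior probabilities can be computed exactly in polynomial time, whereas upper ones are NP-hard for $M=3$. For Dempster-Shafer models the optimal factor is linear in $N$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
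\end{abstract}

\section{Introduction}

Suppose that several independent sources each report a set of probability distributions for the same hypothesis variable. Choosing one distribution per source and applying Bayes' rule gives a posterior. Eastwood and Yanushkevich \cite{EY} require a fusion rule to return a set that contains all these posteriors, and call this the ``containment property''. For probability intervals they reduce the tightest such rule to the ``optimum sum of products'' problem, whose maximization version they prove NP-hard.

Their reduction from SAT uses unboundedly many sources and hypotheses. It does not treat minimization, and it does not settle what can be approximated. They also give a fast rule with no accuracy guarantee, suggest pairwise fusion as an easier alternative, and ask for better algorithms. The two-source problem has since become the combination operator of credal valuation networks \cite{RBA}, where it is solved by bisection and a bilinear solver.

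Fusion is a special case of inference in credal networks, which is NP-hard even on trees \cite{MCBA}. Hardness of the general problem does not imply hardness of this special case. Among algorithms, the local search of \cite{ACHZ} gives inner approximations, which need not satisfy containment. The closest guarantee is the fully polynomial time approximation scheme (FPTAS) of Mau\'a, de Campos and Zaffalon \cite{MCZ}. It needs bounded treewidth and a bounded number of states, and so concerns a fixed number of hypotheses.

Section \ref{sec:con} lists the results and Section \ref{sec:back} fixes notation. Sections \ref{sec:int} and \ref{sec:ds} treat probability intervals and Dempster-Shafer models. The hardness proofs are in the Appendix.

\section{Contributions}\label{sec:con}

\begin{itemize}
\item The main result is the approximation threshold for lower posterior probabilities. A linear program satisfies containment and loses a factor of at most $\min\{M-1,4N^{1/(B+1)}\}$, where $B\ge1$ measures how narrow the intervals are (Theorem \ref{thm:lp}). Both exponents are optimal for every fixed $B$ (Theorem \ref{thm:hard}(c)). These lower bounds are never worse than those of the fast rule in \cite{EY}.
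\item The hardness theorem of \cite{EY} is strengthened to two identical sources, for both maximization and minimization, and is transferred to the posterior bounds themselves. For any fixed $N\ge2$, lower bounds have an FPTAS, while upper bounds are inapproximable (Corollary \ref{cor:post} and Theorem \ref{thm:dp}).
\item For fixed $M$, lower bounds are computed exactly in polynomial time, where \cite{MCZ} gives an approximation. The linear growth of the exponent with $M$ is necessary under the Exponential Time Hypothesis (ETH). See Theorems \ref{thm:exact} and \ref{thm:hard}(e).
\item The Dempster-Shafer variant, whose complexity is left undetermined in \cite{EY}, has approximation threshold $\Theta(N)$ (Theorem \ref{thm:ds}). This part adapts known results on allocation and matching.
\end{itemize}

\section{Background}\label{sec:back}

All inputs are rational numbers in binary. We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$.

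\begin{defn}
A \textbf{probability interval distribution} $S_i$ is the nonempty set of probability vectors $p_i$ with $l_{ij}\le p_{ij}\le u_{ij}$ for all $j\in[M]$. Every bound is required to be reachable, that is, attained by a member of $S_i$.
\end{defn}

Any consistent bounds can be made reachable in polynomial time without changing the set \cite{CHM}.

\begin{defn}
The \textbf{tightest posterior bounds} for the general fusion of $S_1,\dots,S_N$ are the minimum $l_{\bullet j}$ and the maximum $u_{\bullet j}$ of
\[
\frac{\prod_i p_{ij}}{\sum_k\prod_i p_{ik}}\qquad\text{over }p_1\in S_1,\dots,p_N\in S_N .
\]
Reported intervals $[\hat l_j,\hat u_j]$ have the \textbf{containment property} if $\hat l_j\le l_{\bullet j}$ and $\hat u_j\ge u_{\bullet j}$ for all $j$. Such a lower bound is \textbf{within a factor} $\gamma$ if $\hat l_j\ge l_{\bullet j}/\gamma$, and such an upper bound is within a factor $\gamma$ if $\hat u_j\le\gamma u_{\bullet j}$.
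\end{defn}

The denominator is assumed positive for every choice of distributions, so that fusion is defined. All hard instances below have this property. When only lower bounds are specified, they can be paired with any conservative upper bounds, such as those of \cite{EY}.

\section{Probability Interval Fusion}\label{sec:int}

\subsection{The optimum sum of products}

The following is Problem 2 of \cite{EY}.

\begin{prob}\label{prob:sp}
\textbf{Optimum sum of products}

\textbf{Input:} Numbers $0\le a_{ij}\le b_{ij}$ and $c_i$, for rows $i\in[n]$ and columns $j\in[m]$, with $\sum_j a_{ij}\le c_i\le\sum_j b_{ij}$.

\textbf{Output:} The maximum $\Fmax$, or the minimum $\Fmin$, of $F(x)=\sum_j\prod_i x_{ij}$, where row $i$ ranges over
\[
P_i=\Big\{x_i:\ a_{ij}\le x_{ij}\le b_{ij}\text{ for all }j,\ \ \sum_j x_{ij}=c_i\Big\}.
\]
\end{prob}

An approximation within a factor $\gamma$ is a number $R$ with $\Fmax\le R\le\gamma\Fmax$, or with $R\le\Fmin\le\gamma R$. Two elementary facts are used throughout.
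\begin{itemize}
\item[(V)] $F$ is linear in each row, so both optima are attained with every row at a vertex of $P_i$. A vertex has at most one coordinate strictly between its bounds. Hence $P_i$ has at most $m2^m$ vertices, and they are integral if the data are.
\item[(M)] $F$ is nondecreasing in every entry. An array between $a$ and $b$ therefore has value at most $\Fmax$ if its row sums are at most $c_i$, and value at least $\Fmin$ if its row sums are at least $c_i$.
\end{itemize}

The \emph{free mass} of row $i$ is $\rho_i=c_i-\sum_j a_{ij}$. Replacing $b_{ij}$ by $\min\{b_{ij},a_{ij}+\rho_i\}$ does not change $P_i$, and we assume this has been done. Put $d_{ij}=b_{ij}-a_{ij}$.

\begin{defn}
For an integer $B\ge1$, an instance is \textbf{$B$-narrow} if $Bd_{ij}\le\rho_i$ for all $i,j$. Likewise, sources are $B$-narrow if $B(u_{ij}-l_{ij})\le1-\sum_k l_{ik}$ for all $i,j$.
\end{defn}

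Every instance is $1$-narrow. A source that places a common margin $\pm\delta$ around a point distribution is $\lfloor M/2\rfloor$-narrow.

Part (a) of the next lemma is approach 1 of \cite{EY}. Part (b) is its converse.

\begin{lem}\label{lem:link}
(a) Fix a hypothesis $j$, and use the intervals of the other $M-1$ hypotheses as the bounds $a,b$. With $c_i=1-l_{ij}$ and $q=\prod_i l_{ij}$ we have $l_{\bullet j}=q/(q+\Fmax)$. With $c_i=1-u_{ij}$ and $q=\prod_i u_{ij}$ we have $u_{\bullet j}=q/(q+\Fmin)$.

(b) From an instance of Problem \ref{prob:sp} and a rational $q>0$, one can construct in polynomial time $n$ sources on $\{0,\dots,m\}$ with $l_{\bullet0}=q/(q+\Fmax)$ and $u_{\bullet0}=q/(q+\Fmin)$.
\end{lem}

\begin{IEEEproof}
(a) By reachability, mass can be moved from $j$ to the other hypotheses until $p_{ij}=l_{ij}$ for all $i$. This cannot increase the posterior of $j$. It remains to maximize the other terms of the denominator. The upper bound is symmetric.

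(b) Add a column $0$, fixed at $q$ in the first row and at $1$ in the other rows. Divide each row by its new total, and make the bounds reachable. The row scalings cancel, so the posterior of $0$ is $q/(q+F(x))$.
\end{IEEEproof}

Substituting a factor-$\gamma$ approximation into (a) gives a conservative posterior bound within a factor $\gamma$. Also, $B$-narrow sources give $B$-narrow maximization instances.

\begin{thm}\label{thm:hard}
The following hold for Problem \ref{prob:sp}.
\begin{itemize}
\item[(a)] Computing $\Fmax$ and computing $\Fmin$ are NP-hard for $n=2$. This holds for identical rows with $b_{ij}\le\kappa a_{ij}$, for any fixed $\kappa>1$.
\item[(b)] Deciding whether $\Fmin=0$ is NP-hard for $n=2$, with identical rows and integer data.
\item[(c)] Fix $B\ge1$ and $0<\varepsilon<1$. On $B$-narrow instances it is NP-hard to approximate $\Fmax$ within $m^{1-\varepsilon}$, and also within $n^{(1-\varepsilon)/(B+1)}$.
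\item[(d)] Computing $\Fmin$ is NP-hard for $m=2$.
\item[(e)] Computing $\Fmax$ is W[1]-hard with parameter $m$. Under ETH it cannot be done in time $f(m)|I|^{o(m)}$ for any computable $f$, where $|I|$ is the input length.
\end{itemize}
\end{thm}

\begin{cor}\label{cor:post}
Lower posterior bounds are NP-hard to compute for $N=2$. For $B$-narrow sources they are NP-hard to approximate within $M^{1-\varepsilon}$ or $N^{(1-\varepsilon)/(B+1)}$. Upper posterior bounds are NP-hard to compute for $M=3$. For $N=2$ and any fixed $k$, it is NP-hard to distinguish $u_{\bullet j}=1$ from $u_{\bullet j}<2^{-M^k}$.
\end{cor}

Both statements are proved in the Appendix. In particular, unless $\mathrm P=\mathrm{NP}$, every polynomial time rule with the containment property reports the upper bound $1$ on some two-source inputs whose true upper bound is below $2^{-M}$.

\subsection{Approach A: arbitrary numbers of sources and hypotheses}

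For $T\subseteq[n]$, let $w_j(T)=\prod_{i\in T}b_{ij}\prod_{i\notin T}a_{ij}$. Expanding $b=a+d$ gives $w_j(T)=\sum_{U\subseteq T}g_{jU}$, where $g_{jU}=\prod_{i\in U}d_{ij}\prod_{i\notin U}a_{ij}\ge0$. For $y\in[0,1]^{n\times m}$ define
\begin{equation}\label{eq:lov}
\hat w_j(y)=\int_0^1 w_j(\{i:y_{ij}\ge\theta\})\,d\theta=\sum_{U\subseteq[n]}g_{jU}\min_{i\in U}y_{ij},
\end{equation}
with the empty minimum equal to $1$. This is the Lov\'asz extension \cite{Lov}, a known way to obtain the concave envelope of a product \cite{TRX}. The relaxation is
\begin{equation}\label{eq:lp}
R=\max\Big\{\sum_j\hat w_j(y):\ y\in[0,1]^{n\times m},\ \ \sum_j d_{ij}y_{ij}\le\rho_i\text{ for all }i\Big\}.
\end{equation}
It gives the following fusion rule.

\medskip
\begin{algorithmic}
\FOR{$j=1$ to $M$}
\STATE Form $q$ and the maximization instance of Lemma \ref{lem:link}(a).
\STATE Compute $R$ from \eqref{eq:lp}.
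\STATE $\hat l_j\gets q/(q+R)$
\ENDFOR
\end{algorithmic}
\medskip

\begin{thm}\label{thm:lp}
$R$ can be computed in deterministic polynomial time. On every $B$-narrow instance,
\[
\Fmax\le R\le\min\{m,\ 4n^{1/(B+1)}\}\,\Fmax .
\]
In particular, $R\le4\sqrt n\,\Fmax$ on every instance.
\end{thm}

The analysis uses randomized rounding, as for packing integer programs \cite{Sri}. There the classical exponent is $1/(B+1)$ for $0/1$ coefficients, but $1/B$ for arbitrary coefficients. Here the smaller exponent is obtained for arbitrary interval widths. An overfull row is scaled down, so the loss is governed by the size of the overflow. The next lemma bounds that size. Let $e_k$ denote the $k$th elementary symmetric polynomial.

\begin{lem}\label{lem:over}
If $X_1,\dots,X_m\in[0,1/B]$, then $(\sum_j X_j-1)^+\le B^B e_{B+1}(X_1,\dots,X_m)$.
\end{lem}

\begin{IEEEproof}
Let $Z$ be a sum of independent Bernoulli variables with means $BX_j$. Every integer $Z\ge0$ satisfies $Z-B\le\binom{Z}{B+1}$. Taking expectations gives $B(\sum_jX_j-1)\le B^{B+1}e_{B+1}(X)$, and the right side is nonnegative.
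\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lp}]
\emph{Computation.} Take an ordering $i_1,\dots,i_n$ of the rows, with prefixes $T_k=\{i_1,\dots,i_k\}$. In \eqref{eq:lov}, replace each nonempty minimum by the term of the last element of $U$. The result is the affine function
\[
w_j(\emptyset)+\sum_{k=1}^n\big(w_j(T_k)-w_j(T_{k-1})\big)y_{i_kj}.
\]
It is at least $\hat w_j(y)$, with equality when the ordering sorts column $j$ of $y$ in nonincreasing order. So $\hat w_j$ is the minimum of these functions. Thus \eqref{eq:lp} is a linear program whose constraints have polynomial length and can be separated by sorting. The ellipsoid method solves it in polynomial time \cite{GLS}.

\emph{Containment and the factor $m$.} Write a feasible array as $x_{ij}=a_{ij}+d_{ij}y_{ij}$ with $y_{ij}\in[0,1]$. Then $y$ is feasible in \eqref{eq:lp}, and
\[
\prod_i x_{ij}=\sum_U g_{jU}\prod_{i\in U}y_{ij}\le\hat w_j(y).
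\]
Hence $\Fmax\le R$. Let $W=\max_j w_j([n])$. Since $d_{ij}\le\rho_i$, putting one column at its upper bounds and the others at their lower bounds gives row sums at most $c_i$. By (M), $W\le\Fmax$. Therefore $R\le mW\le m\Fmax$.

\emph{Rounding.} Let $y$ be optimal in \eqref{eq:lp}, and put $t=\frac13n^{-1/(B+1)}$. For each column $j$, draw a uniform $\theta_j\in(0,1]$ and a Bernoulli variable $\xi_j$ with mean $t$, all independently. Define
\[
T_j=\{i:y_{ij}\ge\theta_j\},\qquad X_{ij}=\xi_j\,\mathbf 1[i\in T_j]\,\frac{d_{ij}}{\rho_i},\qquad L_i=\sum_jX_{ij},
\]
with $X_{ij}=0$ if $\rho_i=0$. Then
\begin{equation}\label{eq:mom}
0\le X_{ij}\le 1/B,\qquad \E L_i\le t,\qquad \sum_j\E[\xi_jw_j(T_j)]=tR .
\end{equation}
Set $x_{ij}=a_{ij}+\rho_iX_{ij}/\max\{1,L_i\}$. This array lies between $a$ and $b$ and has row sums at most $c_i$, so $F(x)\le\Fmax$. For $z_i\ge0$ we have $\prod_i(1+z_i)^{-1}\ge\exp(-\sum_iz_i)\ge1-\sum_iz_i$. Consequently
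\begin{equation}\label{eq:col}
\prod_i x_{ij}\ \ge\ \frac{\xi_jw_j(T_j)}{\prod_i\max\{1,L_i\}}\ \ge\ \xi_jw_j(T_j)\Big(1-\sum_i(L_i-1)^+\Big).
\end{equation}

\emph{The expected overflow.} Fix $i$ and $j$, and let $X'=(X_{ik})_{k\ne j}$. Its entries are independent of each other and of $(\xi_j,T_j)$. Hence $\E\,e_r(X')=e_r(\E X')\le t^r/r!$ for every $r$. Moreover,
\[
e_{B+1}(X_{i1},\dots,X_{im})=X_{ij}\,e_B(X')+e_{B+1}(X').
\]
With $\beta=(Bt)^B/B!$, Lemma \ref{lem:over} gives
\[
\E\big[(L_i-1)^+\mid\xi_j,T_j\big]\le\beta\Big(X_{ij}+\frac t{B+1}\Big).
\]
Take expectations in \eqref{eq:col} and sum over $j$. In the terms containing $X_{ij}$, bound $\xi_jw_j(T_j)$ by $W$. With $\eta=n\beta t$, \eqref{eq:mom} yields
\[
\Fmax\ \ge\ tR\Big(1-\frac{\eta}{B+1}\Big)-\beta W\sum_i\E L_i\ \ge\ tR\Big(1-\frac\eta2\Big)-\eta\Fmax .
\]
Now $\eta=3^{-(B+1)}B^B/B!$. This equals $1/9$ at $B=1$, and increasing $B$ by one multiplies it by $(1+1/B)^B/3<1$. So $\eta\le1/9$, and
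\[
R\le\frac{10}{9}\cdot\frac{18}{17}\cdot\frac{\Fmax}{t}=\frac{60}{17}\,n^{1/(B+1)}\Fmax\le4n^{1/(B+1)}\Fmax .
\]
\end{IEEEproof}

Approach A is never worse than the lower bounds of approach 2 in \cite{EY}. In the present notation, that rule uses in place of $R$ the number
\[
\min\Big\{\sum_kw_k([n]),\ \ \sum_kw_k(\emptyset)+1-\prod_i(1-\rho_i)\Big\}.
\]
The first term is clearly at least $R$. For the second, instances that come from fusion have $a_{ik}\le1-\rho_i$ and $b_{ik}\le1$. Telescoping the product gives
\[
w_k(T)-w_k(\emptyset)\le\sum_{i\in T}d_{ik}\prod_{h<i}(1-\rho_h).
\]
Integrating as in \eqref{eq:lov} and summing over $k$ gives
\[
R-\sum_kw_k(\emptyset)\le\sum_i\rho_i\prod_{h<i}(1-\rho_h)=1-\prod_i(1-\rho_i).
\]

\begin{framed}
The improvement can be arbitrarily large with two sources. Let $k\ge2$. Both sources give hypothesis $0$ the probability $1/(k+1)$, and give each of $k^2$ other hypotheses the interval $[0,1/(k+1)]$. Then $q=1/(k+1)^2$ and $R=\Fmax=kq$. Approach A returns the exact bound $l_{\bullet0}=1/(k+1)$. Approach 2 of \cite{EY} returns $1/(k^2+1)$.
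\end{framed}

\subsection{Approach B: a fixed number of sources}

With few sources, each row can be discretized as in knapsack dynamic programming.

\begin{thm}\label{thm:dp}
Let $0<\varepsilon\le1$. Then $\Fmax$ can be approximated within $1+\varepsilon$ in time $(2mn/\varepsilon)^{O(n)}|I|^{O(1)}$. If $b_{ij}\le\kappa a_{ij}$ for all $i,j$, where $\kappa\ge1$, the same holds for $\Fmin$ in time $(2mn\kappa/\varepsilon)^{O(n)}|I|^{O(1)}$.
\end{thm}

\begin{IEEEproof}
Let $K=\lceil2mn/\varepsilon\rceil$ and $\delta=m/K$. Consider the arrays
\[
x_{ij}=\min\{b_{ij},\ a_{ij}+k_{ij}\rho_i/K\},\qquad k_{ij}\in\mathbb Z_{\ge0},\quad\sum_jk_{ij}\le K+m .
\]
Let $R'$ be the largest value of $F$ among them. It is found by processing the columns in order, with the $n$ partial sums of the $k_{ij}$ as the state. This takes at most $m(K+m+1)^{2n}$ transitions.

Rounding an optimal array upward shows that $\Fmax\le R'$. Conversely, for any of these arrays, $(x+\delta a)/(1+\delta)$ lies between $a$ and $b$ and has row sums at most $c_i$. Its entries are at least those of $x/(1+\delta)$. By (M), $R'\le(1+\delta)^n\Fmax\le(1+\varepsilon)\Fmax$.

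For minimization, take $K=\lceil2mn\kappa/\varepsilon\rceil$, $\delta=m/K$ and $\sigma_i=\sum_jb_{ij}-c_i$. Use the arrays $x_{ij}=\max\{a_{ij},b_{ij}-k_{ij}\sigma_i/K\}$ with the same constraints on $k$, and let $R'$ be their smallest value. Rounding an optimal array downward gives $R'\le\Fmin$. The array $(x+\delta b)/(1+\delta)$ has row sums at least $c_i$, and its entries are at most those of $(1+\delta\kappa)x$. Hence $\Fmin\le(1+\delta\kappa)^nR'\le(1+\varepsilon)R'$.
\end{IEEEproof}

By Theorem \ref{thm:hard}(b), the condition involving $\kappa$ cannot be dropped.

\subsection{Approach C: a fixed number of hypotheses}

After taking logarithms, $F$ becomes a convex function on a Minkowski sum in dimension $m$. Enumerating the vertices of such sums is a standard method \cite{GS,OR}. The proof below shows that zero entries and irrational logarithms do not prevent an exact answer.

\begin{thm}\label{thm:exact}
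$\Fmax$ can be computed exactly in time $2^{O(m^2)}n^m|I|^{O(1)}$.
\end{thm}

\begin{IEEEproof}
Multiply the data by a common denominator, so that each vertex set $V_i$ of $P_i$ is integral. Let $C=\max_ic_i$ and $\eta=1/(4mn(C+1)^n)$. For each integer $v$ that is a coordinate of some vertex, compute a rational $\lambda(v)$ between $\ln(v+\eta/2)$ and $\ln(v+\eta)$. This interval has length at least $\eta/(2C+2)$, so polynomially many bits suffice. The map $\lambda$ is injective, and we apply it to vectors coordinatewise.

For $x\in V_1\times\dots\times V_n$ put $z(x)=\sum_i\lambda(x_i)$, and let $G(z)=\sum_j\exp(z_j)$. Then
\[
F(x)\le G(z(x))\le F(x)+mn\eta(C+1)^{n-1}\le F(x)+\tfrac14 .
\]
The convex function $G$ attains its maximum over $Q=\sum_i\operatorname{conv}\lambda(V_i)$ at a vertex. If $z(x^*)$ is that vertex, then $F(x^*)\ge\Fmax-\frac14$. Both values are integers, so $F(x^*)=\Fmax$. It therefore suffices to list one representation of each vertex of $Q$ and evaluate $F$ exactly on the list.

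Take the hyperplanes through the origin orthogonal to $\lambda(v)-\lambda(v')$, for distinct $v,v'$ in the same $V_i$. Their number is $h\le n(m2^m)^2$, and they cut $\mathbb R^m$ into at most $(h+1)^m$ open cells. A point in each cell is found by inserting the hyperplanes one at a time and solving linear programs. All linear forms in one cell have the same unique maximizer in each $\lambda(V_i)$, and the sum of these maximizers is their unique maximizer over $Q$. Every vertex of $Q$ is the unique maximizer for an open set of forms, so it arises from some cell.
\end{IEEEproof}

Exact minimization is NP-hard for $m=2$, but the pruning idea of \cite{MCZ} gives an FPTAS for every fixed $m$. Process the rows in order, keeping a list of vectors of partial column products. After each row, keep one vector per cell of a geometric grid of ratio $1+\varepsilon/(2n)$, with zero as a separate class. Nonzero products lie in $[1,C^n]$, so the list has polynomial size. Its best final value lies between $\Fmin$ and $(1+\varepsilon)\Fmin$, and dividing by $1+\varepsilon$ makes it conservative.

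\section{Dempster-Shafer Fusion}\label{sec:ds}

Here a source is given by the list of its focal sets and their masses. The algorithms also apply to the full tables of $2^M-1$ masses used in \cite{EY}. The hardness statements concern lists. The following is Problem 3 of \cite{EY}.

\begin{prob}\label{prob:ds}
\textbf{Optimum sum of products, Dempster-Shafer variant}

\textbf{Input:} For each $i\in[n]$, a list of nonempty sets $J\subseteq[m]$ with masses $f_i(J)>0$.

\textbf{Output:} The maximum or minimum of $F(x)$, where each listed set is assigned to one of its elements, and $x_{ij}$ is the mass that row $i$ assigns to $j$.
\end{prob}

Since $F$ is linear in each row, allowing a mass to be split changes neither optimum. Lemma \ref{lem:link} carries over to single hypotheses. For a lower bound, move the mass of every focal set other than $\{j\}$ away from $j$. For an upper bound, move the mass of every focal set containing $j$ onto $j$. For the converse, add the focal set $\{0\}$.

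\begin{thm}\label{thm:ds}
The following hold for Problem \ref{prob:ds}.
\begin{itemize}
\item[(a)] $\Fmax$ can be approximated within $\min\{m,n\}$ in polynomial time. For fixed $m$ it can be computed exactly in polynomial time.
\item[(b)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every $\varepsilon>0$ and every sufficiently large fixed $n$, $\Fmax$ cannot be approximated within $n/(12+\varepsilon)$ in polynomial time.
\item[(c)] For $n=2$, it is NP-hard to approximate $\Fmax$ within some constant greater than $1$, and NP-hard to decide whether $\Fmin=0$.
\end{itemize}
\end{thm}

Parts (b) and (c) are proved in the Appendix. Part (a) uses the relaxation and rounding of Abraham et al.\ \cite{ABDR}, which build on Kleinberg and Tardos \cite{KT}. Their explicit program would have exponentially many terms here, and the product form avoids this.

\begin{IEEEproof}[Proof of (a)]
Use variables $y_{iJj}\ge0$ for $j\in J$, with $\sum_{j\in J}y_{iJj}=1$, and set $y_{iJj}=0$ for $j\notin J$. Let $R$ be the maximum of
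\[
\sum_j\int_0^1\prod_i\Big(\sum_Jf_i(J)\mathbf 1[y_{iJj}\ge\theta]\Big)d\theta
=\sum_j\sum_{J_1,\dots,J_n}\Big(\prod_if_i(J_i)\Big)\min_iy_{iJ_ij}.
\]
As in Theorem \ref{thm:lp}, each summand over $j$ is a minimum of affine functions indexed by orderings of its variables. A tight one is found by sorting and evaluating the product on the prefixes. So $R$ is computable in polynomial time. Assignments are the $0/1$ points, which gives $\Fmax\le R$. Each summand over $j$ is at most $\prod_i\sum_{J\ni j}f_i(J)\le\Fmax$, so $R\le m\Fmax$.

Take an optimal $y$. Repeatedly draw $(j,\theta)$ uniformly from $[m]\times(0,1]$, and assign to $j$ every unassigned pair $(i,J)$ with $y_{iJj}\ge\theta$. This ends with probability one. Fix $J_1,\dots,J_n$. The first round that assigns any of the pairs $(i,J_i)$ assigns them all to $j$ with probability
\[
\frac{\min_iy_{iJ_ij}}{\sum_k\max_iy_{iJ_ik}}\ \ge\ \frac1n\min_iy_{iJ_ij}.
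\]
Hence $\Fmax\ge\E F(x)\ge R/n$.

For fixed $m$, each row polytope has at most $m!$ vertices. They are obtained by ordering $[m]$ and assigning every set to its first element. The proof of Theorem \ref{thm:exact} applies to these vertex lists.
\end{IEEEproof}

\section{Conclusion}

The posterior bounds for a single hypothesis in general fusion are classified as follows.
\begin{itemize}
\item Probability intervals, lower bounds:
\begin{itemize}
\item In general, the factor $\min\{M-1,4N^{1/(B+1)}\}$ is achievable, and both exponents are optimal unless $\mathrm P=\mathrm{NP}$.
\item For fixed $N\ge2$, the problem is NP-hard and has an FPTAS.
\item For fixed $M$, it is solvable exactly in polynomial time. It is W[1]-hard with parameter $M$.
\end{itemize}
\item Probability intervals, upper bounds:
\begin{itemize}
\item For fixed $N\ge2$, approximation within $2^{M^k}$ is NP-hard for every $k$. There is an FPTAS if $u_{ij}\le\kappa l_{ij}$ with $\kappa$ polynomially bounded.
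\item For fixed $M\ge3$, the problem is NP-hard and has an FPTAS.
\end{itemize}
\item Dempster-Shafer models: the best factor for lower bounds is $\Theta(N)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Upper bounds are inapproximable for $N=2$.
\end{itemize}
Hardness extends to larger fixed $N$ or $M$ by adding uniform sources or hypotheses of probability zero.

The best constant in Theorem \ref{thm:lp} remains open. A combinatorial algorithm for \eqref{eq:lp} would also be useful in applications.

\appendices

\section{The hardness of Problem \ref{prob:sp}}

Partition, Subset Product and Set Splitting are NP-complete \cite{GJ}.

\subsection{Two rows: Theorem \ref{thm:hard}(a) and (b)}

Let positive integers $s_1,\dots,s_m$ with sum $S$ be an instance of Partition.

For (a), choose an integer $K$ with $K+s_j\le\kappa(K-s_j)$ for all $j$. Give both rows the intervals $[K-s_j,K+s_j]$ and the total $mK$. Write $x_{1j}=K+z_j$ and $x_{2j}=K+z'_j$. Then $\sum_jz_j=\sum_jz'_j=0$, so
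\[
F(x)=mK^2+\sum_jz_jz'_j,\qquad |z_j|,|z'_j|\le s_j .
\]
Either of the values $mK^2\pm\sum_js_j^2$ requires $|z_j|=s_j$ for all $j$, and then the signs of $z$ give a partition. Conversely, a partition gives such a $z$, and $z'=\pm z$ attains the two values.

For (b), give both rows the intervals $[0,2s_j]$ and the total $S$. We have $F(x)=0$ exactly when the rows have disjoint supports. Each support has $s$-weight at least $S/2$, so disjoint supports form a partition. Conversely, a partition supplies two such rows. \hfill$\blacksquare$

\subsection{The approximation threshold: Theorem \ref{thm:hard}(c)}

We combine the $0/1$ rows of \cite{EY} with the clique constraints of Chekuri and Khanna \cite{CK}. By \cite{Has,Zuc}, for every $\delta>0$ it is NP-hard to distinguish $m$-vertex graphs with independence number $\alpha\ge m^{1-\delta}$ from those with $\alpha\le m^\delta$.

Use a column for each vertex and a row for each set $U$ of $B+1$ vertices, so $n\le m^{B+1}$. If $U$ is not a clique, fix all entries of its row at $1$. If $U$ is a clique, give its entries the interval $[0,1]$, fix the other entries at $1$, and take the total $m-1$. Such a row has free mass $B$. The instance is therefore $B$-narrow, and all its bounds are reachable.

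A vertex of the polytope of a clique row has one zero, located in $U$, and ones elsewhere. By (V), $\Fmax$ is the largest size of a set of graph vertices that contains no $(B+1)$-clique. By the Erd\H{o}s--Szekeres bound, any $\binom{\alpha+B}{B}$ vertices contain a $(B+1)$-clique or $\alpha+1$ independent vertices. Hence
\[
\alpha\le\Fmax<\binom{\alpha+B}{B}\le(\alpha+1)^B .
\]
Take $\delta=\varepsilon/(2B+2)$. The two cases have $\Fmax\ge m^{1-\delta}$ and $\Fmax\le(2m^\delta)^B$, a ratio of $2^{-B}m^{1-\varepsilon/2}$. For large $m$ this exceeds $2(m+1)^{1-\varepsilon}$, and so exceeds both stated factors. \hfill$\blacksquare$

\subsection{Two columns: Theorem \ref{thm:hard}(d)}

Let positive integers $s_1,\dots,s_k$ and a target $D$ be an instance of Subset Product, and let $P=\prod_is_i$. Give both entries of row $i$ the interval $[1,s_i]$, with total $1+s_i$. Its vertices are $(s_i,1)$ and $(1,s_i)$. Add a row fixed at $(P,D^2)$. If the rows choosing $(s_i,1)$ have product $A$, then
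\[
F=P(A+D^2/A)\ge2PD,
\]
with equality exactly when $A=D$. By (V), $\Fmin=2PD$ if and only if the instance has a solution. \hfill$\blacksquare$

\subsection{Dependence on the number of columns: Theorem \ref{thm:hard}(e)}

Lower bounds of this type were recently proved for norm maximization over zonotopes \cite{Das,DJ}. The reduction below does not use them. Deciding whether an $h$-vertex graph has a $k$-clique is W[1]-hard, and under ETH it has no $f(k)h^{o(k)}$ algorithm \cite{CHKX}. Assume $2\le k\le h$, and put $m=k+1$.

\emph{Difference constraints.} Give vertex $v\in[h]$ the standard Sidon label $\sigma(v)=v+2hv^2$. For $u>v$, the difference $\sigma(u)-\sigma(v)$ determines $u-v$ as its residue modulo $2h$. It then determines $u^2-v^2$, and hence $(u,v)$. Put $\Lambda=\sigma(h)$ and define subsets of $[\Lambda]$ by
\[
D_{jl}=\{\sigma(u)-\sigma(v):uv\text{ is an edge},\ u>v\}\quad(j<l\le k),\qquad D_{jm}=\sigma([h])\quad(j\le k).
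\]
The graph has a $k$-clique if and only if
\begin{equation}\label{eq:diff}
\text{some }\pi\in\mathbb R^m\text{ has }\pi_j-\pi_l\in D_{jl}\text{ for all }j<l .
\end{equation}
Indeed, after a shift we have $\pi_m=0$ and $\pi_j=\sigma(v_j)$. The remaining constraints say exactly that $v_1>\dots>v_k$ are pairwise adjacent.

\emph{Switches.} For integers $0\le r\le\Lambda$, let
\[
\varphi_{jl}(r)=mr^2/2+\mathbf 1[r\notin D_{jl}]-1 .
\]
Then $\varphi_{jl}(0)=0$. The increments $\tau_{jl}(r)=\varphi_{jl}(r)-\varphi_{jl}(r-1)$ lie in $(0,m\Lambda]$. They are nondecreasing, because the second differences are at least $m-2$. Put
\[
\nu=\binom m2\Lambda,\qquad\Gamma=m(3+m\Lambda)^\nu,\qquad\delta=\frac1{8\Gamma}.
\]
Create one switch for each $j<l$ and $r\in[\Lambda]$. When off, it has no effect. When on, it multiplies column $j$ by $g=1+\delta+\delta^2(1-\tau_{jl}(r))>1$ and column $l$ by $1-\delta$.

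Two rows implement a switch. Let $\mu=\delta/(g-1)$. The first row has entry $j$ in $[\mu,\mu g]$, entry $l$ in $[1-\delta,1]$, all other entries fixed at $1$, and total $\mu+m-1$. On columns $j,l$ its two vertices are $(\mu,1)$ and $(\mu g,1-\delta)$. The second row is fixed at $1/\mu$ in column $j$ and at $1$ elsewhere. The whole instance has length polynomial in $h$.

\emph{The optimum.} By (V) it suffices to consider settings of the switches. Let $r_{jl}$ be the number of switches of the pair $j<l$ that are on, and let
\[
z_j=\sum_{l>j}r_{jl}-\sum_{l<j}r_{lj},\qquad\text{so that }\sum_jz_j=0 .
\]
Expand $F$ as a polynomial in $\delta$. Its constant term is $m$ and its linear term vanishes. The coefficient of $\delta^2$ is
\[
H=\tfrac12\|z\|^2-\sum_{\text{on}}1+\sum_{\text{on}}(1-\tau)=\tfrac12\|z\|^2-\sum_{\text{on}}\tau,
\]
a multiple of $1/2$. The absolute values of all coefficients sum to at most $\Gamma$. Hence $|F-m-\delta^2H|\le\delta^3\Gamma=\delta^2/8$.

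For given counts $r_{jl}$, the largest $H$ is obtained by turning on the first $r_{jl}$ switches of each pair. It equals
\[
\tfrac12\|z\|^2-\sum_{j<l}\varphi_{jl}(r_{jl})
=\binom m2-\sum_{j<l}\mathbf 1[r_{jl}\notin D_{jl}]-\frac m2\sum_{j<l}\Big(r_{jl}-\frac{z_j-z_l}m\Big)^2 .
\]
Here we used $\sum_{j<l}r_{jl}(z_j-z_l)=\|z\|^2$ and $\sum_{j<l}(z_j-z_l)^2=m\|z\|^2$.

If this value is $\binom m2$, then $\pi=z/m$ satisfies \eqref{eq:diff}. Conversely, if $\pi$ satisfies \eqref{eq:diff}, the counts $r_{jl}=\pi_j-\pi_l$ give $z_j=m\pi_j-\sum_l\pi_l$, and the value is $\binom m2$. If there is no clique, every setting has $H\le\binom m2-\frac12$. Thus a $k$-clique exists exactly when $\Fmax\ge m+\delta^2\big(\binom m2-\frac14\big)$. \hfill$\blacksquare$

\subsection{Posterior bounds: Corollary \ref{cor:post}}

Apply Lemma \ref{lem:link}(b). With $q=1$, the posterior bounds determine $\Fmax$ and $\Fmin$, so the statements on exact computation follow from parts (a) and (d).

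The instances of part (c) already have reachable bounds, so they give $B$-narrow sources. Since $\Fmax\ge1$ on them, passing to $1/(1+\Fmax)$ loses at most a factor $2$ of the gap. The remaining gap exceeds $M^{1-\varepsilon}\ge N^{(1-\varepsilon)/(B+1)}$.

On the instances of part (b), (V) shows that $\Fmin=0$ or $\Fmin\ge1$. Taking $q=2^{-M^k}$ gives $u_{\bullet0}=1$ or $u_{\bullet0}<2^{-M^k}$, respectively. \hfill$\blacksquare$

\section{The hardness of Problem \ref{prob:ds}}

\subsection{Many rows: Theorem \ref{thm:ds}(b)}

Take an $n$-partite $n$-uniform hypergraph, and use its edges as columns. For each non-isolated point of part $i$, give row $i$ the set of edges through that point, with mass $1$. An edge contributes $1$ to $F$ if all its points are assigned to it, and $0$ otherwise. So $\Fmax$ is the maximum size of a matching.

The gap reduction of Lee, Svensson and Thiery \cite{LST} shows that, for all sufficiently large fixed $n$, this size cannot be approximated within $n/(12+\varepsilon)$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. \hfill$\blacksquare$

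Our reduction preserves the value, so the factor $n/(4+\varepsilon)$ of the recent preprint \cite{Settle} transfers in the same way.

\subsection{Two rows: Theorem \ref{thm:ds}(c)}

By \cite{Pet}, there is a $\gamma>0$ such that, for 3-dimensional matching with parts of size $p$, it is NP-hard to distinguish maximum matching size $\nu=p$ from $\nu\le(1-\gamma)p$. Use the triples as columns. For each non-isolated point, give both rows the set of triples through it, with mass $1$, adding the masses of equal sets.

By Cauchy--Schwarz, $\Fmax$ is the maximum of $\sum_jx_j^2$ over the assignments of a single row. We have $x_j\in\{0,1,2,3\}$ and $\sum_jx_j\le3p$, and the columns with $x_j=3$ form a matching. Since $x_j^2\le2x_j+3\cdot\mathbf 1[x_j=3]$, it follows that $\Fmax\le6p+3\nu$. A perfect matching attains $9p$. It is therefore NP-hard to distinguish $\Fmax=9p$ from $\Fmax\le(9-3\gamma)p$.

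For minimization, give both rows the sets of a Set Splitting instance, each with mass $1$. Then $\Fmin=0$ exactly when two disjoint subsets of $[m]$ each meet every listed set. This holds exactly when the instance can be split. \hfill$\blacksquare$

\end{document}
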